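# An elementary proof of the exact rate of uniform consistency for multivariate kernel density estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Giné and Guillou proved that a kernel estimator $f_n$ of a bounded, uniformly continuous density $f$ on $\mathbf R^d$ satisfies

$$\lim_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\,\sup_{t\in\mathbf R^d}|f_n(t)-Ef_n(t)|=\|K\|_2\|f\|_\infty^{1/2}\quad\text{a.s.}$$

Here the bandwidths $a_n$ obey standard monotonicity and growth conditions, and the kernel $K$ has compact support and is a linear combination of bounded functions whose level sets are defined by polynomial inequalities. We give a short, self-contained proof. The upper bound comes from two applications of a Bernstein inequality, and the lower bound from one change of measure. Talagrand's inequality, chaining, symmetrization and Vapnik–Červonenkis theory are not used. For the same bandwidths, the proof covers every bounded density, and every bounded, compactly supported Borel kernel whose integrated oscillation at scale $\delta$ is at most a constant times a positive power of $\delta$.

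*MSC:* 62G07, 62G20, 60F15

*Keywords:* Kernel density estimators; Law of the logarithm; Bernstein's inequality

## 1. Introduction

Consider independent random vectors $X,X_1,X_2,\dots$ in $\mathbf R^d$ with a common density $f$. A kernel $K$ and bandwidths $a_n>0$ determine the estimators and their means

$$f_n(t)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big),\qquad \bar f_n(t)=Ef_n(t).\tag{1.1}$$

Stute [11,12] found the exact almost sure size of $f_n-\bar f_n$ on compact sets where $f$ is positive, by studying the oscillations of the empirical distribution function. The result on the whole space is due to Deheuvels [2] for $d=1$, and to Giné and Guillou [5, Theorem 3.3] for all $d$:

$$\lim_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\,\|f_n-\bar f_n\|_\infty=\|K\|_2\|f\|_\infty^{1/2}\quad\text{a.s.}\tag{1.2}$$

In [5], $f$ is bounded and uniformly continuous, and $\{a_n\}$ satisfies condition (W) below. The kernel is compactly supported, satisfies $(K_1)$ below, and is either nonnegative or of integral one.

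The proof in [5] combines Talagrand's inequality [13], a moment bound for VC classes and Montgomery-Smith's maximal inequality. It treats a bounded region and its complement separately, and takes its lower bound from Einmahl and Mason [4]. Mason [8] recovers (1.2) from a functional limit law, whose proof also needs Gaussian approximation and large deviations for processes. The uniform in bandwidth results of Varron and Van Keilegom [14] on compact sets again depend on Talagrand's inequality.

We show that none of this machinery is necessary. The reason lies in the hypothesis $\log a_n^{-1}/\log\log n\to\infty$. It allows a grid to be finer than the bandwidth by a *power of* $\log n$ without affecting the constant in the union bound. On such a grid, the approximation error has variance $O(a_n^d/(\log n)^2)$. This is small enough to survive a crude union bound over a second grid, finer than the bandwidth by a *power of* $n$. Between the nodes of the second grid, a deterministic estimate suffices.

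Section 2 carries out this argument, and Section 3 adds the lower bound. The result, Theorem 3.2, contains Theorem 3.3 of [5] and needs neither the continuity of $f$ nor the condition on the sign or integral of $K$. Beyond calculus and measure theory, we use only the inequalities of Chebyshev and Doob, the Borel–Cantelli lemma and the basic properties of Poisson processes.

Several ingredients are borrowed. Applying Bernstein's inequality on a grid, along blocks of sample sizes, is the method of [4,5]. Poissonizing over disjoint windows follows Deheuvels and Mason [3] and Einmahl and Mason [4], and the change of measure is Cramér's. Lemma 2.1 is a maximal version, for diagonal matrices, of the intrinsic dimension inequalities of Hsu, Kakade and Zhang [6] and Minsker [9]. The polynomial estimate in Lemma 2.2 is a weak form of the inequality of Brudnyi and Ganzburg [1], proved by their device of restricting to rays. Conditions like (O) below appear in Keller [7] and Saussol [10], and Mason [8, Remark 3] notes that bracketing can replace the VC condition in his proof. What we add is the choice of the two grids, which removes the need for empirical process inequalities.

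## 2. The upper bound

Our one exponential inequality is a form of Bernstein's in which the number of functions is replaced by a ratio of second moments. This lets us treat all of $\mathbf R^d$ at once. Write

$$S_n(g)=\sum_{i=1}^n\big(g(X_i)-Eg(X)\big).$$

**LEMMA 2.1.** – *Let $\mathcal G$ be a countable family of Borel functions, and let $U,v,V>0$. Suppose that $|g|\le U$ and $Eg^2(X)\le v$ for each $g\in\mathcal G$, and that $\sum_{g\in\mathcal G}Eg^2(X)\le V$. Then, for $u\ge2$,*

$$\Pr\Big\{\max_{j\le n}\sup_{g\in\mathcal G}|S_j(g)|>\sqrt{2nvu}+Uu\Big\}\le\frac{4V}{v}\,e^{-u}.\tag{2.1}$$

*Proof.* – Let $0<\lambda<1/U$ and $\psi=\lambda^2/(2(1-\lambda U))$. From $\log y\le y-1$ and the exponential series,

$$\log Ee^{\pm\lambda S_n(g)}\le nE\big(e^{\pm\lambda g(X)}-1\mp\lambda g(X)\big)\le n\psi Eg^2(X).$$

By convexity of the exponential on $[0,n\psi v]$,

$$E\cosh(\lambda S_n(g))-1\le e^{n\psi Eg^2(X)}-1\le\frac{Eg^2(X)}{v}\,e^{n\psi v}.$$

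Thus $\sum_g(\cosh(\lambda S_j(g))-1)$, $j\le n$, is a nonnegative submartingale with mean at most $(V/v)e^{n\psi v}$. Put $x=\sqrt{2nvu}+Uu$. Doob's inequality bounds the probability in (2.1) by

$$\frac Vv\,\frac{e^{n\psi v}}{\cosh\lambda x-1}.$$

The choice $1/\lambda=U+\sqrt{nv/(2u)}$ gives $\lambda x=u+n\psi v\ge2$. It remains to note that $\cosh y-1\ge e^y/4$ for $y\ge2$. □

We now state the hypotheses. The bandwidths satisfy the conditions of [5, Theorem 3.3]:

$$a_n\searrow0,\qquad na_n^d\nearrow\infty,\qquad \frac{na_n^d}{\log a_n^{-1}}\to\infty,\qquad\frac{\log a_n^{-1}}{\log\log n}\to\infty.\tag{W}$$

The structural condition on the kernel in [5] is the following.

$(K_1)$ $K$ is a finite linear combination of bounded functions $H\ge0$. For each of them, $\{(y,u):H(y)\ge u\}$ is obtained by finitely many Boolean operations from sets $\{(y,u):p(y,u)\ge\varphi(u)\}$, where $p$ is a polynomial on $\mathbf R^d\times\mathbf R$ and $\varphi$ is any real function.

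The boundedness of the functions $H$ is tacit in [5]. It has to be understood there, since (1.2) is false without it (Remark 3.3).

Let $|\cdot|$ be the maximum norm on $\mathbf R^d$, and set

$$K_\delta^+(y)=\sup_{|z-y|<\delta}K(z),\qquad K_\delta^-(y)=\inf_{|z-y|<\delta}K(z),\qquad\omega_\delta=K_\delta^+-K_\delta^-.$$

The functions $K^\pm_\delta$ are semicontinuous, hence Borel. We will work under the following condition.

(O) $K$ is bounded, Borel and compactly supported, and for some $A<\infty$ and $0<\alpha\le1$,

$$\int\omega_\delta(y)\,dy\le A\delta^\alpha,\qquad0<\delta\le1.$$

Replacing $K(y)$ by $R^dK(Ry)$ and $a_n$ by $Ra_n$ affects neither $f_n$, nor the hypotheses, nor the validity of (1.2). So we always assume that $K(y)=0$ for $|y|>1$. Then $K_\delta^\pm(y)=0$ for $|y|>2$ and $\delta\le1$.

**LEMMA 2.2.** – *A compactly supported kernel satisfying $(K_1)$ satisfies* (O).

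*Proof.* – Let $q\not\equiv0$ be a polynomial on $\mathbf R^d$ of degree at most $D$, where $D\ge1$. Let $Z_\delta(q)$ be the set of points of $[-2,2]^d$ at distance less than $\delta\le1$ from a zero of $q$. We first show that

$$\operatorname{vol}Z_\delta(q)\le C(d,D)\,\delta^{1/D}.\tag{2.2}$$

Normalize $q$ so that the maximum of $|q|$ on $[-3,3]^d$ is $1$, attained at $y_0$. By equivalence of norms in finite dimension, $q$ is $C_1(d,D)$-Lipschitz on this cube. Hence $|q|<\varepsilon^D$ on $Z_\delta(q)$, where $\varepsilon=(C_1\delta)^{1/D}$. We may assume $\varepsilon\le1/2$, as otherwise (2.2) is trivial.

For a Euclidean unit vector $\theta$ and $0\le r\le R:=6\sqrt d$, write

$$|q(y_0+r\theta)|=\prod_i|1-r/z_i|,$$

with at most $D$ complex roots $z_i$. If the product is less than $\varepsilon^D$, then $|z_i-r|<\varepsilon|z_i|$ for some $i$. This forces $|z_i|<2R$, and so $|r-\operatorname{Re}z_i|<2R\varepsilon$. Each ray from $y_0$ therefore meets $Z_\delta(q)$ in a set of length at most $4RD\varepsilon$. Polar coordinates give (2.2).

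Now take $H$ as in $(K_1)$, with $0\le H\le B$. Each set $\{H\ge u\}$ is a Boolean combination of sets $\{q_{l,u}\ge0\}$, $l\le\ell$, where the $q_{l,u}$ are polynomials in $y$ of degree at most $D$, and $\ell$ and $D$ do not depend on $u$. In particular $H$ is Borel.

Suppose that $|y|\le2$ and $H_\delta^-(y)<u<H_\delta^+(y)$. The open $\delta$-ball about $y$ meets both $\{H\ge u\}$ and its complement, so some $q_{l,u}$ takes both a negative and a nonnegative value on it. Then $q_{l,u}\not\equiv0$ and $y\in Z_\delta(q_{l,u})$. By Fubini's theorem and (2.2),

$$\int_{|y|\le2}(H_\delta^+-H_\delta^-)\,dy=\int_0^B\operatorname{vol}\{|y|\le2:H_\delta^-(y)<u<H_\delta^+(y)\}\,du\le B\ell\, C(d,D)\,\delta^{1/D}.$$

Oscillation is subadditive, so (O) follows. □

For the rest of the paper, $\|f\|_\infty$ is the essential supremum of $f$, and $U>0$ is a bound for $|K|$. The letter $C$ denotes constants independent of $n$. We put

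$$h_n=a_n^d,\qquad L_n=\log h_n^{-1},\qquad b_n=\sqrt{2nh_nL_n},\qquad\sigma=\|K\|_2\|f\|_\infty^{1/2}.$$

For a function $G$, let $G_{t,a}(x)=G((t-x)/a)$, and note that

$$E|G_{t,a}(X)|\le a^d\|f\|_\infty\|G\|_1.\tag{2.3}$$

With $\Delta_n=\sup_t|S_n(K_{t,a_n})|$, assertion (1.2) reads $\Delta_n/b_n\to\sigma$ a.s. We only compare $\Delta_n$ with countable suprema, so its measurability plays no role. Finally, (W) gives

$$\log n=L_n+\log(nh_n)=o(b_n),\tag{2.4}$$

both terms being nonnegative for large $n$.

**THEOREM 2.3.** – *If* (O) *and* (W) *hold and $f$ is bounded, then $\limsup_n\Delta_n/b_n\le\sigma$ a.s.*

*Proof.* – Let $\beta=\alpha/4$ and $n_k=\lfloor\exp(k^\beta)\rfloor$. Given a large $n$, define $k$ by $n_{k-1}<n\le n_k$, and put

$$m=n_k,\qquad\delta=k^{-1/2},\qquad\eta=n^{-1/\alpha}.$$

We have $n_k/n_{k-1}=1+O(k^{\beta-1})$ and $\log n\sim k^\beta$. Together with (W), this yields

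$$1\le\frac{a_n}{a_m}\le\frac{h_n}{h_m}\le\frac mn=1+o(\delta),\qquad\delta^\alpha\sim(\log n)^{-2},\qquad\log k=o(L_m).\tag{2.5}$$

In particular $b_m\sim b_n$, and $\eta\le\delta$ for large $n$. The coarse grid is $T_k=\delta a_m\mathbf Z^d$, which depends only on $k$. The fine grid is $T_n'=\eta a_n\mathbf Z^d$.

**CLAIM 1.** – *Almost surely,*

$$\limsup_{k\to\infty}\frac1{b_m}\max_{j\le m}\sup_{t\in T_k}|S_j(K_{t,a_m})|\le\sigma.$$

Fix $\tau>\sigma$. By (2.3), each function $K_{t,a_m}$ has second moment at most $v=\tau^2h_m$. At any given point, at most $(3/\delta)^d$ of the functions with $t\in T_k$ are nonzero, so we may take $V=Ck^{d/2}$. Apply Lemma 2.1 with

$$u=L_m+(2+d/2)\log k\sim L_m.$$

The threshold in (2.1) is $(\tau+o(1))b_m$, and the probability is at most $Ck^{-2}$. The claim follows from Borel–Cantelli on letting $\tau\downarrow\sigma$.

For $s\in T_n'$, let $\pi s$ be a nearest point of $T_k$, and define

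$$r_s^\pm=(K_\eta^\pm)_{s,a_n}-K_{\pi s,a_m}.$$

**CLAIM 2.** – *Almost surely, $\sup_{s\in T_n'}\max_\pm|S_n(r_s^\pm)|=o(b_n)$.*

We first check that, for large $n$,

$$|r_s^\pm|\le(\omega_\delta)_{s,a_n}.\tag{2.6}$$

Put $y=(s-x)/a_n$ and $z=(\pi s-x)/a_m$. Then $r_s^\pm(x)=K_\eta^\pm(y)-K(z)$ and $|z-(a_n/a_m)y|\le\delta/2$. If $|y|>2$, then $|z|>1$ and both terms vanish. If $|y|\le2$, then $|z-y|<\delta$ by (2.5), and both terms lie between $K_\delta^-(y)$ and $K_\delta^+(y)$. This proves (2.6).

Since $\omega_\delta\le2U$, it follows from (2.3), (O) and (2.5) that each $r_s^\pm$ has second moment at most $v=Ch_n/(\log n)^2$. At any given point, at most $2(5/\eta)^d$ of these functions are nonzero. So we may take $V=Cn^{d/\alpha}$, and $V/v\le Cn^{2+d/\alpha}$ because $nh_n\to\infty$.

Apply Lemma 2.1 with $2U$ in place of $U$ and with $u=(4+d/\alpha)\log n$. The probability is at most $Cn^{-2}$. By (2.4), the threshold is at most

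$$C\sqrt{nh_n/\log n}+C\log n=o(b_n).$$

Borel–Cantelli proves the claim.

Finally, given $t\in\mathbf R^d$, choose $s\in T_n'$ with $|t-s|<\eta a_n$. Then

$$(K_\eta^-)_{s,a_n}\le K_{t,a_n}\le(K_\eta^+)_{s,a_n}.$$

By (2.3) and (O), the means of the two outer functions differ by at most $A\|f\|_\infty h_n\eta^\alpha$, which is at most $1/n$ for large $n$. Consequently,

$$|S_n(K_{t,a_n})|\le1+\max_\pm\big|S_n\big((K_\eta^\pm)_{s,a_n}\big)\big|\le1+|S_n(K_{\pi s,a_m})|+\max_\pm|S_n(r_s^\pm)|.$$

The theorem follows from the two claims and $b_m\sim b_n$. □

## 3. The exact limit

The lower bound requires no regularity of the kernel.

**PROPOSITION 3.1.** – *If $K$ is bounded, Borel and compactly supported,* (W) *holds and $f$ is bounded, then $\liminf_n\Delta_n/b_n\ge\sigma$ a.s.*

*Proof.* – We may assume $\sigma>0$. Fix $0<\tau<\sigma$ and $0<\rho<1$. By continuity of translation in $L_1$, the functions

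$$w_n(t)=h_n^{-1}EK_{t,a_n}^2(X)=\int K^2(y)f(t-a_ny)\,dy$$

converge in $L_1$ to $\|K\|_2^2f$, whose essential supremum is $\sigma^2$. So there is $c>0$ such that $\{w_n>\tau^2\}$ has volume at least $c$ for all large $n$. A ball of radius $2a_n$ has volume $4^dh_n$. We can therefore choose successively points $t_1,\dots,t_J$ in this set, more than $2a_n$ apart, with $J\ge4^{-d}c/h_n$. The functions $g_j=K_{t_j,a_n}$ have disjoint supports.

Let $N$ be a Poisson variable of mean $n$, independent of the sample, and set

$$Y_j=\sum_{i=1}^Ng_j(X_i)-nEg_j(X).$$

The points $X_1,\dots,X_N$ form a Poisson process. Hence the $Y_j$ are independent, and

$$\Lambda_j(\lambda):=\log Ee^{\lambda Y_j}=nE\big(e^{\lambda g_j(X)}-1-\lambda g_j(X)\big).$$

We drop the index $j$; the estimates that follow are uniform in it. Let $v=nEg^2(X)\ge\tau^2nh_n$ and $\lambda=\rho\sqrt{2L_n/v}$. By (W), $\lambda\to0$. On $[0,\lambda]$ we have $ve^{-\lambda U}\le\Lambda''\le ve^{\lambda U}$, and $\Lambda(0)=\Lambda'(0)=0$. Thus

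$$\Lambda(\lambda)\sim\rho^2L_n,\qquad\lambda\Lambda'(\lambda)\sim\lambda^2\Lambda''(\lambda)\sim2\rho^2L_n.$$

The last two quantities are the mean and the variance of $\lambda Y$ under the probability measure with density $e^{\lambda Y-\Lambda(\lambda)}$. By Chebyshev's inequality, for large $n$ this measure gives mass at least $1/2$ to the event

$$\{2\rho^3L_n\le\lambda Y\le2\rho L_n\}.$$

On this event $Y\ge\rho^2\sqrt{2vL_n}\ge\rho^2\tau b_n$. Returning to the original measure, and putting $\varepsilon=(1-\rho)^2/2$, we get for large $n$

$$\Pr\{Y\ge\rho^2\tau b_n\}\ge\tfrac12e^{\Lambda(\lambda)-2\rho L_n}\ge h_n^{1-\varepsilon}.\tag{3.1}$$

Given $N=n$, the vector $(Y_j)$ has the law of $(S_n(g_j))$. Also $\Pr\{N=n\}\ge1/(e\sqrt n)$. By independence and (3.1),

$$\Pr\Big\{\max_{j\le J}S_n(g_j)<\rho^2\tau b_n\Big\}\le e\sqrt n\,(1-h_n^{1-\varepsilon})^J\le e\sqrt n\,\exp(-4^{-d}c\,h_n^{-\varepsilon}).$$

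By (W), $h_n^{-\varepsilon}\ge(\log n)^2$ for large $n$, so these probabilities are summable. Apply Borel–Cantelli, and then let $\rho\uparrow1$ and $\tau\uparrow\sigma$. □

Theorem 2.3, Proposition 3.1 and Lemma 2.2 together give the main result.

**THEOREM 3.2.** – *Let $f$ be a bounded density on $\mathbf R^d$, let $\{a_n\}$ satisfy* (W), *and let $K$ satisfy* (O). *Then*

$$\lim_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\,\|f_n-\bar f_n\|_\infty=\|K\|_2\|f\|_\infty^{1/2}\quad\text{a.s.}$$

*In particular, this holds for every compactly supported kernel satisfying $(K_1)$, which gives Theorem 3.3 of* [5].

The following example is not part of the proof. It only justifies our reading of $(K_1)$.

*Remark 3.3.* – If the functions $H$ in $(K_1)$ may be unbounded, (1.2) can fail even for a bounded, nonnegative, compactly supported $K$.

Take $d=1$ and $a_n=n^{-1/2}$, so that $b_n=n^{1/4}\sqrt{\log n}$. Let $f\le1/2$ be a continuous, compactly supported density equal to $1/2$ on $[0,1]$. Write $\Delta_n(G)$ for $\Delta_n$ computed with the kernel $G$, and put

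$$G^{j,M}(y)=\tfrac12(1+\cos My^2)\,\mathbf 1\{2^{-j}<y\le2^{1-j}\},\qquad j\ge1.$$

Fix $j$ and $n\ge4$. Almost surely, no nontrivial integer combination of the polynomials $(t-X_i)^2$, $i\le n$, is constant in $t$. By the Riemann–Lebesgue lemma and Weyl's criterion, for $t$ uniform on $[1/2,1]$ the vector $(Mn(t-X_i)^2)_{i\le n}$ becomes equidistributed modulo $2\pi$ as $M\to\infty$. So, for large $M$, some $t\in[1/2,1]$ has $G^{j,M}_{t,a_n}(X_i)\le1/n$ for all $i\le n$. On the other hand, $nEG^{j,M}_{t,a_n}(X)\to2^{-j-2}\sqrt n$ uniformly on that interval. Hence, for large $M$,

$$\Pr\{\Delta_n(G^{j,M})\ge2^{-j-3}\sqrt n-1\}\ge3/4.\tag{3.2}$$

We build $K=\sum_jc_jG^{j,M_j}$ recursively, starting from $c_1=1$ and $N_0=4$. The sum $K'$ of the first $j-1$ terms satisfies (O), with $\sigma<1$. By Theorem 2.3, we can choose $N_j>N_{j-1}$ so large that

$$\Pr\{\Delta_{N_j}(K')\le b_{N_j}\}\ge3/4\quad\text{and}\quad c_j\big(2^{-j-3}\sqrt{N_j}-1\big)\ge jb_{N_j}.$$

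Then choose $M_j$ so that (3.2) holds for $n=N_j$, and set $c_{j+1}=1/N_j$. The terms after the $j$th add up to a function with values in $[0,1/N_j]$. Therefore $\Delta_{N_j}(K)\ge(j-1)b_{N_j}-1$ with probability at least $1/2$, and (1.2) fails.

However, $K$ is left-continuous and locally of bounded variation on $(0,1]$. It is thus the difference of two functions $H\ge0$ that are left-continuous and nonincreasing on $(0,1]$ and zero elsewhere. Each has a subgraph of the form $\{u\le0\}\cup\{0<y\le\varphi(u)\}$, which is of the kind required in $(K_1)$.
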